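# Exponential Order of the Prior Mismatch Needed for Replica Symmetry Breaking in a Hybrid Watermarking Model at Low Embedding Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study blind decoding in the spread-spectrum watermarking model with an infinite-range Ising image prior. The decoder knows the noise level, but uses a coupling $\alpha$ in place of the true coupling $\alpha_0>1$. Uezu, Hayashi, and Kawamura found numerically that the replica symmetric solution survives a moderate mismatch and becomes unstable under a larger one. We determine how much mismatch the model tolerates when the embedding rate $\beta$ is sufficiently small. Here replica symmetry means that the message and image overlaps concentrate under the posterior, on average over $\alpha$. We prove that the least coupling $\alpha_c$ that breaks replica symmetry at some noise level satisfies $\ln\alpha_c=1/[4\beta(1-r_0)]+O(\ln(1/\beta))$, where $r_0$ is the magnetization of the host image. The lower bound covers all noise levels. The matching example is a window of noise levels with replica symmetry on both sides. The proofs do not use the replica method.

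## 1. INTRODUCTION

A Bayesian decoder with a wrong prior can have a glassy posterior. Since the prior of an image is never known exactly, it matters how large an error is needed for this to happen.

Kawamura et al. [1] combined spread-spectrum message decoding, in the form analyzed by Tanaka [2], with the restoration of a binary host image. Uezu, Hayashi, and Kawamura [3] derived the de Almeida–Thouless (AT) condition [4] for the replica symmetric (RS) solution of this hybrid model. They evaluated it at matched noise, $\alpha_0=1.5$, and three embedding rates. The solution was stable for the tested couplings $\alpha\le2$. For $\alpha=3$ and $\beta=1$ they exhibited an unstable range of noise levels, which they attributed to replica symmetry breaking (RSB). These findings leave open how far the RS region extends and whether the posterior itself breaks replica symmetry.

The rigorous results known to us concern other settings. They include Bayes-optimal generalized linear models [5], mismatched regression with a log-concave posterior [6], and perceptrons with few constraints per spin [7], which is the opposite of small $\beta$. A variational formula is available for the Ising perceptron with Gaussian patterns and a bounded potential [8]. The AT line is exact in the Sherrington–Kirkpatrick (SK) model [9,10], but not in all mixed $p$-spin models [11], so AT stability alone cannot settle the question.

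Let $\sigma^2$ be the noise variance and put $\delta=\exp[-1/(4\beta(1-r_0))]$. For matched noise, $\alpha_0>1$, and sufficiently small $\beta$, we prove three statements.

1. At every noise level, the overlaps concentrate on average over $\alpha\le\beta^6/\delta$.
2. For every $\alpha\ge2/(\beta^2\delta)$, there are noise levels at which the message overlap does not concentrate.
3. This RSB is reentrant. Replica symmetry, again on average over $\alpha$, holds for $\sigma^2\ge\beta^{-6}\delta$, and also when $\alpha\sigma^2$ is below $2/(1+r_0)$ by a fixed margin.

The mechanism involves both halves of the model. At low noise, once $\alpha\sigma^2$ exceeds $2/(1+r_0)$, the restored image collapses to an almost uniform one. The minority pixels of the host then act on the message as unmodeled noise of power $2(1-r_0)$. They corrupt a fraction of about $\delta$ of its bits, and the undecided bits become glassy when $\sigma^2$ falls below about $\delta$.

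Our RS proof uses the principle that high overlap, together with small norms of sparse interaction submatrices, controls correlations. Bandeira, El Alaoui, and Rödder [12] used this principle for the SK model in a strong field. Applied here around the true message, it requires $\sigma^2\gtrsim\sqrt\delta$ and gives only half of the exponent. We obtain the full exponent by localizing the posterior around a ground state.

Section 2 defines the model and states the theorem. Section 3 localizes the posterior. Sections 4 and 5 treat the RS and RSB regions. Section 6 compares the theorem with the AT condition, and Sect. 7 concludes. Three calculations are deferred to the Appendices.

## 2. FORMULATION

### 2.1 Model and main result

The host $f\in\{\pm1\}^N$ has probability proportional to $\exp[\alpha_0(\sum_\mu f_\mu)^2/2N]$, where $\alpha_0>1$. The message $s$ is uniform on $\{\pm1\}^K$, where $K=\beta N$ (we ignore rounding). The $N\times K$ code matrix $A$ has independent uniform entries $\pm K^{-1/2}$. The decoder receives
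$$\tilde f=f+As+n,\qquad n\sim\mathcal N(0,\sigma^2I),$$
and forms the posterior
$$P(x,g)\propto\exp\Big[-\frac{|\tilde f-Ax-g|^2}{2\sigma^2}+\frac{\alpha N}{2}r^2\Big],\qquad r=\frac1N\sum_\mu g_\mu, \tag{1}$$
on $\{\pm1\}^K\times\{\pm1\}^N$. This is the model of [3] with $\sigma=\sigma_0$.

We write $\langle\cdot\rangle$ and $\operatorname{Var}$ for the mean and variance over independent replicas drawn from (1), and $[\cdot]$ for the quenched average. The overlaps are $q_{12}=x^1\cdot x^2/K$ and $Q_{12}=g^1\cdot g^2/N$. We measure RSB by
$$V_N(\alpha,\sigma)=[\operatorname{Var}q_{12}+\operatorname{Var}Q_{12}].$$
Let $r_0>0$ solve $r_0=\tanh(\alpha_0r_0)$, and set
$$\delta=\exp\Big[-\frac1{4\beta(1-r_0)}\Big],\qquad a_*=\frac2{1+r_0}\in(1,2).$$

**Theorem 1.** *Fix $\alpha_0>1$ and $\varepsilon>0$. There is $\beta_0>0$ such that the following hold for every fixed $\beta\in(0,\beta_0)$ and $\sigma>0$ as $N\to\infty$.*

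*(a) Let $I\subset(0,\infty)$ be a bounded interval. If $\sigma^2\ge\beta^{-6}\delta$, or if $\alpha\sigma^2\le a_*-\varepsilon$ for all $\alpha\in I$, then $\int_IV_N(\alpha,\sigma)\,d\alpha\to0$.*

*(b) If $\delta^2\le\sigma^2\le\beta^2\delta$ and $\alpha\sigma^2\ge a_*+\varepsilon$, then $\liminf_N[\operatorname{Var}q_{12}]>0$.*

The integral in (a) serves only to discard couplings at which different image magnetizations coexist. Define
$$\alpha_c(\beta)=\sup\Big\{\bar\alpha:\ \int_0^{\bar\alpha}V_N(\alpha,\sigma)\,d\alpha\to0\ \text{ for every }\sigma>0\Big\}.$$

**Corollary 2.** *For fixed $\alpha_0>1$ and sufficiently small $\beta$, we have $\beta^6/\delta\le\alpha_c(\beta)\le2/(\beta^2\delta)$. Hence*
$$\ln\alpha_c(\beta)=\frac1{4\beta(1-r_0)}+O\Big(\ln\frac1\beta\Big).$$

*Proof.* Take $\varepsilon<\min(a_*-1,2-a_*)$. If $\sigma^2<\beta^{-6}\delta$, then $\alpha\sigma^2\le1$ for all $\alpha\le\beta^6/\delta$, so (a) applies at every noise level. For the upper bound, use (b) with $\sigma^2=\beta^2\delta$ and Fatou's lemma. ∎

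### 2.2 Conventions

The absolute magnetization of the host tends to $r_0$ in probability. By conditioning and sign symmetry, we may take $s=(1,\dots,1)$ and let $f$ be any deterministic sequence with mean tending to $r_0$. Put
$$T=\sigma^2,\quad a=\alpha T,\quad e=f+n,\quad v=s-x,\quad\Delta=Av,\quad y=e+\Delta.$$
Let $\rho(x)=|v|^2/4K$ be the fraction of wrong bits.

Positive constants $c,C$ depend only on $\alpha_0$, and $\beta$ is small in terms of $\alpha_0$ and $\varepsilon$. Positive constants $M,\eta$ may depend on every parameter except $N$. "With high probability" (w.h.p.) refers to the quenched variables as $N\to\infty$. A set is *negligible* if w.h.p. its posterior probability is at most $e^{-\eta N}$ for some $\eta$.

Let $\theta(\rho)=\sqrt{\rho(1-\ln\rho)}$. At most $e^{K\theta(\rho)^2}$ messages lie within Hamming distance $\rho K$ of a given one, and
$$\theta(\rho)^2\le C\rho/\beta\qquad(\delta^4\le\rho\le1). \tag{2}$$
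Put $J=A^\top A-\beta^{-1}I$. Subscripts $S$ and $R$ denote restriction to sets of bits and pixels, respectively.

**Lemma 3.** *Fix $\rho_0>0$. Let a vector $b$ and a diagonal matrix $B$ with $\|B\|\le1$ be independent of $A$. W.h.p., for all $\rho\in[\rho_0,1]$, $|S|\le\rho K$, and $|R|\le\rho N$,*
$$\|J_{SS}\|,\ \ \|A_S^\top BA_S-K^{-1}(\operatorname{tr}B)I\|,\ \ \|A_{RS}\|\ \le\ C\beta^{-1/2}\theta(\rho),\qquad|A_S^\top b|\le C\theta(\rho)|b|.$$
*The same holds for entries distributed as $\mathcal N(0,1/K)$.*

*Proof.* It suffices to treat finitely many dyadic $\rho$. The unit spheres of all the sets $S$ have $1/4$-nets of total size at most $e^{CK\theta^2}$. For the sets $R$ the bound is $e^{CN\theta^2}$.

Fix unit vectors $w,w'$ and $t\le CN$. By the inequalities of Hoeffding and Bernstein,
$$|w'\cdot Aw|\le C\sqrt{t/K},\qquad|w^\top A^\top BAw-K^{-1}\operatorname{tr}B|\le C\sqrt{Nt}/K$$
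except with probability $4e^{-t}$. Take a union bound, with $t=CN\theta^2$ for $A_{RS}$ and $t=CK\theta^2$ otherwise. ∎

We use $\rho_0=\min(T^3,\delta^4)$. The case $\rho=1$ gives
$$|w|^2/(2\beta)\le|Aw|^2\le2|w|^2/\beta\qquad\text{for all }w. \tag{3}$$

Let $\mathsf f=\pm1$ have mean $r_0$, and let $Z$ be an independent standard Gaussian. For a fixed Lipschitz function $\varphi$, the central limit theorem in Wasserstein distance and the law of large numbers give, w.h.p. and uniformly in $x$,
$$\frac1N\sum_\mu\mathbb E\big(\varphi(y_\mu)\mid e\big)=\mathbb E\,\varphi(\mathsf f+\sqrt{T+D}\,Z)+o(1),\qquad D=4\rho(x). \tag{4}$$

## 3. LOCALIZATION OF THE POSTERIOR

### 3.1 A bound that is uniform in the coupling

Given $(x,g)$, draw a mean field $u\sim\mathcal N(ar,aT/N)$. The law of $(x,g)$ given $u$ is
$$G_u(x,g)\propto\exp\Big[-\frac{|y-g|^2}{2T}+\frac uT\sum_\mu g_\mu\Big].$$
The law of $(x,u)$ is proportional to $e^{-H(x,u)/T}$, where
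$$H(x,u)=\sum_\mu\ell_u(y_\mu)+\frac{Nu^2}{2a},\qquad\ell_u(t)=\frac{t^2}2-T\ln2\cosh\frac{t+u}T.$$
The set $|u|>a+1$ is negligible. On bounded intervals $H/N$ is $M$-Lipschitz in $u$, so estimates at fixed $u$ extend to all such $u$ by a finite net. Define
$$\Lambda_D(u)=T\,\mathbb E\ln2\cosh\frac{\mathsf f+\sqrt{T+D}\,Z+u}T,\qquad\Phi(D,u)=\frac D2+\frac{u^2}{2a}-\Lambda_D(u).$$

**Lemma 4.** *The following hold for all $T,a>0$.*

*(i) For $0\le D\le4$, $\min_u\Phi(D,u)\ge\min_u\Phi(0,u)+c_*D$, where $c_*>0$ depends only on $\alpha_0$.*

*(ii) For each $t>0$, the set $u<-t$ is negligible.*

The proof is in Appendix A. With a sufficiently small constant $c_1\le1/8$, put
$$\rho_1=\exp\Big[-\frac{c_1}{\beta(1+T)}\Big],\qquad T_1=\exp\Big[-\frac{c_1}{40\beta}\Big].$$
Both are at least $\sqrt\delta$.

**Lemma 5.** *If $T\le\beta^{-2/3}$, the set $\rho(x)>\rho_1$ is negligible.*

*Proof.* Fix $u$ and $x$, with $\rho=\rho(x)>\rho_1$ and $D=4\rho$. Given $e$, the $\Delta_\mu$ are independent and sub-Gaussian with variance proxy $D$. The increment $\ell_u(y_\mu)-\ell_u(e_\mu)$ equals $\Delta_\mu^2/2$ plus a term bounded by $(1+|e_\mu|)|\Delta_\mu|$.

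By (4), the conditional mean of $H(x,u)$ is $N[\Phi(D,u)+(1+T)/2]+o(N)$. Bernstein's inequality bounds the probability of a deviation $c_*DN/2$ by $Ce^{-c\rho N/(1+T)}$. On the other hand, $K\theta(\rho)^2\le2c_1\rho N/(1+T)$. For small $c_1$, a union bound and Lemma 4(i) therefore give w.h.p.
$$H(x,u)\ge\min_{u'}H(s,u')+c_*\rho(x)N$$
for all such $x$ and all $|u|\le a+1$. The partition function is at least $\exp[-\min_{u'}H(s,u')/T-o(N)]$. Summing over $x$ proves the claim when $c_1\le c_*/4$. ∎

### 3.2 The two low-noise phases

Put $c_0=(a_*-1)/2$, and note that $a_*r_0=1-2c_0$.

**Lemma 6.** *Let $T\le T_1$, and let $\rho_2=C\delta/\beta$ with $C$ large. Outside a negligible set, one of the following holds.*

- *Faithful phase: $a<a_*+\varepsilon$, $|u|\le1-c_0$, $\rho(x)\le T^3$, and $g$ differs from $f$ in at most $T^3N$ pixels.*
- *Collapsed phase: $a>a_*-\varepsilon$, $u\ge1+c_0$, $\rho(x)\le\rho_2$, and $g$ differs from $\mathbf 1=(1,\dots,1)$ in at most $C\beta^{-3}\delta^2N$ pixels.*

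*Proof. The field.* If $\rho(x)\le\rho_1$, then (3) gives $|H(x,u)-H(s,u)|\le CN\sqrt{\rho_1}$. Also, $\Lambda_0(u)$ is within $C\sqrt T$ of $\mathbb E|\mathsf f+u|=\max\{1+r_0u,|u+r_0|\}$. There are only $2^K$ messages. Hence, outside a negligible set, $u$ maximizes
$$\max\{1+r_0u,\ u+r_0,\ -u-r_0\}-\frac{u^2}{2a} \tag{5}$$
to within $\gamma=C(\sqrt T+\sqrt{\rho_1})$.

The three parabolas in (5) peak at $ar_0$, $a$, and $-a$. The second peak exceeds the third by $2r_0$, and it exceeds the first by $(1-r_0^2)(a-a_*)/2$. Thus either $a\le a_*+C\gamma$ and $|u-ar_0|\le\sqrt{2a\gamma}$, or $a\ge a_*-C\gamma$ and $|u-a|\le\sqrt{2a\gamma}$. This gives the assertions about $a$ and $u$.

*The image.* Set $g^0=f$ in the first case and $g^0=\mathbf1$ in the second. Put $b=e-g^0$. Summing over $g$ gives
$$G_u(x)\propto e^{-(\mathcal E(x)-L(x))/T},\qquad\mathcal E(x)=b\cdot Av+\tfrac12|Av|^2,\qquad L(x)=T\sum_\mu\ln(1+e^{-2t_\mu/T}), \tag{6}$$
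where $t_\mu=g^0_\mu(y_\mu+u)\ge c_0-|n_\mu|-|\Delta_\mu|$.

Let $R(x)$ be the set of pixels at which $|n_\mu|$ or $|\Delta_\mu|$ exceeds $c_0/4$. Suppose that $\rho(x)\le\rho$, where $\rho_0\le\rho\le\rho_1$. By (3), the set $R'=\{\mu:|\Delta_\mu|>c_0/4\}$ has size at most $C\rho N$. Lemma 3 then gives $|\Delta_{R'}|^2\le C\rho\theta(\rho)^2N$.

The $\mu$th term of $L$ is at most $Te^{-c_0/T}+2(|n_\mu|-c_0/4)_++2(|\Delta_\mu|-c_0/4)_+$. The law of large numbers for $n$ now yields
$$|R(x)|+L(x)\le CN\big(\rho\theta(\rho)^2+e^{-c/T}\big)\le CN\rho\theta(\rho)^2. \tag{7}$$
The last step holds because $e^{-c/T}\le(\delta T)^{10}$ for $T\le T_1$.

Given $(x,u)$, the pixels outside $R(x)$ differ from $g^0$ independently, each with probability at most $e^{-c_0/T}$. So, outside a negligible set, (7) also bounds the number of pixels with $g_\mu\ne g^0_\mu$. The assertions about $g$ therefore follow from those about $x$.

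*The message.* For $\rho=\rho(x)\ge\rho_0$, Lemma 3 gives
$$\mathcal E(x)\ge N\rho\Big(1-C\sqrt{\beta(1-\ln\rho)|b|^2/N}\Big). \tag{8}$$
In the faithful phase $|b|^2\le2TN$, so $\mathcal E\ge N\rho/2$ for $\rho\ge T^3$. For $T^3\le\rho\le\rho_1$, this dominates both (7) and the entropy term $TK\theta(\rho)^2$. Since $\mathcal E(s)=0$ and $L\ge0$, these messages are negligible.

In the collapsed phase, $|b|^2/N\to2(1-r_0)+T$. Let $z=\beta A^\top b$, and let $S$ be the set of wrong bits. Then
$$\mathcal E(x)=\frac2\beta\sum_{i\in S}(1+z_i)+\frac12v^\top Jv. \tag{9}$$
Given $b$, the $z_i$ are independent. Their empirical law tends in Wasserstein distance to $\mathcal N(0,\nu^2)$, where $\nu^2=\beta(2(1-r_0)+T)$. Since $T\le\beta$, this Gaussian density is comparable to $\beta^{-1/2}\delta$ on $[-1-2\beta,-1+2\beta]$.

In particular, $\sum_i(\beta-1-z_i)_+\le C\delta K$ w.h.p., so the first term of (9) is at least $2\rho K-C\delta K/\beta$. Use this bound and Lemma 3 for $\rho\le\rho_1$, and use (8) with small $c_1$ for $\rho\ge\rho_1$. We obtain
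$$\mathcal E(x)\ge K\rho(x)/2\qquad\text{whenever }\rho(x)\ge\rho_2. \tag{10}$$
For $\rho_2\le\rho\le\rho_1$, this again dominates (7) and the entropy term. ∎

### 3.3 Localization around a ground state

From now on, $b=e-\mathbf1$ and $\mathcal E$ refer to the collapsed phase. Let $x^*$ minimize $\mathcal E$. By (10), $\rho(x^*)\le\rho_2$ w.h.p. The following lemma is proved in Appendix B.

**Lemma 7.** *Let $T\le T_1$. W.h.p., every $x$ with $\rho(x)\le\rho_2$ whose Hamming distance from $x^*$ is $\rho K\ge\beta^{-7}\delta^2K$ satisfies*
$$\mathcal E(x)-\mathcal E(x^*)\ge c\beta^2\delta^{-1}\rho^2K.$$

**Lemma 8.** *Let $\beta^{-6}\delta\le T\le T_1$, and let $\rho_3=C\beta^{-3}\delta T$ with $C$ large. In the collapsed phase, messages farther than $\rho_3K$ from $x^*$ are negligible.*

*Proof.* Let $\rho(x)\le\rho_2$, and suppose that $x$ differs from $x^*$ on a set $S$ of size $\rho K\ge\rho_3K$. By (7), the set $R=R(x)\cup R(x^*)$ has size at most $C\beta^{-3}\delta^2N\le\rho N$. Each term of $L$ is $2$-Lipschitz in $t_\mu$. Hence Lemma 3 and (2) give
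$$|L(x)-L(x^*)|\le2\sqrt{|R|}\,\|A_{RS}\|\,|x-x^*|+NTe^{-c_0/T}\le C\beta^{-3}\delta\rho K.$$
Both this quantity and the entropy term $TK\theta(\rho)^2$ are at most $C\beta^{-1}T\rho K$. For $\rho\ge\rho_3$, the energy cost in Lemma 7 exceeds twice their sum. The claim follows from (6). ∎

## 4. RS REGION

### 4.1 Two nearby replicas

For functions $W,\varphi$ on $\{\pm1\}^k$, let $\nabla^2W$ be the Hessian of the multilinear extension of $W$. Put $\mathcal D(\varphi)=\max_X\sum_i(\varphi(X^{(i)})-\varphi(X))^2$, where $X^{(i)}$ is $X$ with spin $i$ flipped.

We use the following result of Anari et al. [13, Theorem 2]. There are absolute constants $\epsilon_0,C_0>0$ such that, if $\max_X\|\nabla^2W(X)\|\le\epsilon_0$, then the Glauber dynamics of the measure proportional to $e^W$ has spectral gap at least $1/(C_0k)$. In particular, $\operatorname{Var}\varphi\le C_0\mathcal D(\varphi)$ under that measure.

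Let $X^1$ and $X^2$ disagree exactly on $S$. Their *face* is the set of configurations that agree with them off $S$. Call the pair *good* if $\|(\nabla^2W)_{SS}\|\le\epsilon_0/2$ throughout its face, and *bad* otherwise. The next lemma uses the duplicate variables of Percus [14].

**Lemma 9.** *For every probability measure $G\propto e^W$ and every $\varphi$,*
$$\operatorname{Var}_G\varphi\le2C_0\mathcal D(\varphi)+2\|\varphi\|_\infty^2\,G^{\otimes2}(\text{bad}).$$

*Proof.* Given the face, write $X^1=X(\tau)$ and $X^2=X(-\tau)$ with $\tau\in\{\pm1\}^S$. The law of $\tau$ is proportional to $\exp[W(X(\tau))+W(X(-\tau))]$. This law is even, so $\varphi(X^1)-\varphi(X^2)$ has conditional mean zero. On a good face, the cited result bounds its second moment by $4C_0\mathcal D(\varphi)$. Now average over faces. ∎

For $T>T_1$ we apply the lemma to the $x$-marginal of $G_u$, and for $T\le T_1$ to $G_u$ itself. From here on, a pair is called good if it is good for every $|u|\le a+2$.

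**Lemma 10.** *Assume $T\ge\beta^{-6}\delta$ or $a\le a_*-\varepsilon$. Draw $u$ from the posterior, and then draw two replicas from $G_u$. The bad pairs are negligible.*

*Proof.* The case $T>T_1$ is treated in Appendix C. For $T\le T_1$ the Hessian is the constant matrix
$$-\frac1T\begin{pmatrix}J&A^\top\\A&0\end{pmatrix}.$$
Suppose that the replicas differ in at most $\rho K$ bits and $\rho N$ pixels. By Lemma 3, the restricted Hessian then has norm at most $C\beta^{-1/2}\theta(\rho)/T$.

The replicas share $u$, so they lie in the same phase of Lemma 6. In the faithful phase we may take $\rho=2T^3$, and the norm is at most $C\beta^{-1/2}T_1^{1/4}$. Under our assumption, the collapsed phase can occur only if $T\ge\beta^{-6}\delta$. By Lemma 8 we may then take $\rho=2\rho_3$, and the norm is at most
$$C\beta^{-1}\sqrt{\rho_3}/T\le C(\beta^{-5}\delta/T)^{1/2}\le C\sqrt\beta.$$
Both bounds are below $\epsilon_0/2$ for small $\beta$. ∎

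### 4.2 Proof of Theorem 1(a)

Fix $\alpha\in I$. Let $m_u$ and $\Sigma_u$ be the mean and covariance of $(x,g)$ under $G_u$. By Lemma 10 and Markov's inequality, w.h.p. there is a set $\mathcal U\subset[-a-1,a+1]$ of posterior probability $1-o(1)$ on which $G_u^{\otimes2}(\text{bad})\le e^{-\eta N}$. Since $G_{u'}\le e^{2N|u-u'|/T}G_u$, an exponential bound persists within a fixed positive distance of $\mathcal U$.

On this neighborhood, $\|\Sigma_u\|\le M$. For $T\le T_1$, this is Lemma 9 applied to linear functions. For $T>T_1$, take a unit vector $(w_1,w_2)$. Given $x$, the function $w_1\cdot x+w_2\cdot g$ has variance at most $1$ and mean
$$\varphi(x)=w_1\cdot x+w_2\cdot\tanh((y+u)/T).$$
Let $B(y)=\operatorname{diag}\operatorname{sech}^2((y_\mu+u)/T)$. Flipping $x_i$ changes $\varphi$ by $2x_i(T^{-1}A^\top B(y)w_2-w_1)_i$, with an error of at most $M/\sqrt N$. Thus $\mathcal D(\varphi)\le M$, and Lemma 9 applies.

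Since $dm_u/du=T^{-1}\Sigma_u(0,\mathbf1)$, we obtain $|m_u-m_{u'}|\le M\sqrt N|u-u'|$ for $u\in\mathcal U$ and nearby $u'$. For distant $u'$ the same bound is trivial. The full posterior covariance $\Sigma$ therefore satisfies w.h.p.
$$\|\Sigma\|/N\le M\operatorname{Var}u+o(1).$$

If $m$ and $\Sigma^x$ are the posterior mean and covariance of $x$, then $K^2\operatorname{Var}q_{12}=\operatorname{tr}(\Sigma^x)^2+2m^\top\Sigma^xm$. Consequently,
$$\|\Sigma^x\|^2\le K^2\operatorname{Var}q_{12}\le3K\|\Sigma^x\|, \tag{11}$$
and likewise for $Q_{12}$. Since $\operatorname{Var}u=a^2\operatorname{Var}r+aT/N$, we conclude that $V_N\le M[\operatorname{Var}r]+o(1)$.

By Lemma 4(ii), the negative part of $r$ tends to zero in probability. Hence $V_N\to0$ along any subsequence on which $[\operatorname{Var}r^2]\to0$. Finally, $\partial_\alpha\langle r^2\rangle=\frac N2\operatorname{Var}r^2$, so
$$\int_0^\infty[\operatorname{Var}r^2]\,d\alpha\le2/N.$$
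Every subsequence thus has a further subsequence on which $V_N\to0$ for almost every $\alpha\in I$. Dominated convergence completes the proof. ∎

## 5. RSB REGION

We prove Theorem 1(b). Under its assumptions, Lemma 6 leaves only the collapsed phase. Suppose that $[\operatorname{Var}q_{12}]\to0$ along a subsequence. We derive incompatible lower and upper bounds on the distance between two replicas.

### 5.1 Two identities

For three replicas from (1), put
$$d=v^1-v^2,\qquad\varrho=|d|^2/4K,\qquad\psi^j=e+Av^j-g^j.$$
We have $v^1\cdot d=2K\varrho+s\cdot d$ and $v^2\cdot d=-2K\varrho+s\cdot d$. For a fixed vector $w$, $\langle(w\cdot d)^2\rangle\le2\|\Sigma^x\||w|^2$. Thus (11) gives, in mean square,
$$v^1\cdot d=2K\varrho+o(K),\qquad v^2\cdot d=-2K\varrho+o(K),\qquad v^3\cdot d=o(K). \tag{12}$$
Each inner product below is bounded by $N$ times a quenched variable with bounded moments. Negligible sets and quenched events of probability $o(1)$ therefore contribute $o(N)$.

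We integrate by parts in the entries of $A$, at fixed $e$. Taylor's formula gives
$$\big|[A_{\mu i}F]-K^{-1}[\partial_{\mu i}F]\big|\le CK^{-3/2}\big[\sup|\partial_{\mu i}^2F|\big],$$
where the supremum is over $|A_{\mu i}|\le K^{-1/2}$. We use $F=\langle b_\mu v_i\rangle$ and $F=\langle d_i(Ad)_\mu\rangle$. The derivative of the log weight is $-\psi_\mu v_i/T$, so the errors are controlled by moments of $b_\mu$ and $\psi_\mu$.

The weight depends on row $\mu$ of $A$ and on $n_\mu$ only through $e^{-\psi_\mu^2/2T}$. By Chebyshev's association inequality, deleting this factor can only increase the moments of $|\psi_\mu|$. The remaining measure is independent of that row, so these moments are bounded. After summing over $\mu$ and $i$, the total error is at most $M\sqrt N$. We obtain
$$-[\langle b\cdot Av\rangle]=\frac1{KT}\big[\langle(v^1\cdot d)(b\cdot\psi^1)\rangle\big]+o(N),$$
$$-[\langle d^\top Jd\rangle]=\frac1{KT}\Big[\Big\langle\sum_{j=1,2}(v^j\cdot d)(Ad\cdot\psi^j)-2(v^3\cdot d)(Ad\cdot\psi^3)\Big\rangle\Big]+o(N).$$
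By (12), these identities become
$$-[\langle b\cdot Av\rangle]=\frac2T[\langle\varrho\,b\cdot\psi^1\rangle]+o(N), \tag{13}$$
$$-[\langle d^\top Jd\rangle]=\frac2T[\langle\varrho\,Ad\cdot(\psi^1-\psi^2)\rangle]+o(N). \tag{14}$$

### 5.2 Lower bound on the distance

Let $x^\circ$ be wrong exactly on $S^\circ=\{i:1+z_i\le-\beta\}$. The Gaussian estimate following (9) gives $c\sqrt\beta\,\delta K\le|S^\circ|\le\rho_2K$ w.h.p. By (9) and Lemma 3, $\mathcal E(x^\circ)\le-|S^\circ|$.

On the ball $\rho(x)\le\rho_2$, both $L(x)$ and the entropy term $TK\theta(\rho_2)^2$ are at most $C\beta^{-4}\delta^2K$. Comparison with $x^\circ$ in (6) shows that, outside a negligible set,
$$b\cdot Av\le\mathcal E(x)\le-c\beta^{3/2}\delta N.$$
By (3), $|b\cdot\psi^1|\le CN$ w.h.p. For large $N$, Eq. (13) therefore implies
$$X:=[\langle\varrho^2\rangle]^{1/2}\ge[\langle\varrho\rangle]\ge\rho_4:=c\beta^{3/2}\delta T. \tag{15}$$
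Since $T\ge\delta^2$, we have $\rho_4\ge c\beta^{3/2}\delta^3\ge\delta^4$.

### 5.3 Upper bound on the distance

Lemma 3 and (2) give $|d^\top Jd|\le CN\varrho\sqrt{\varrho+\rho_4}$. The left side of (14) is thus at most $CNX^{3/2}+o(N)$.

On the right side, $\psi^1-\psi^2=Ad-(g^1-g^2)$, and $|Ad|^2\ge2N\varrho$ by (3). Outside a negligible set, the two images differ in at most $\rho'N$ pixels, where $\rho'=C\beta^{-3}\delta^2$. By Lemma 3,
$$|Ad\cdot(g^1-g^2)|\le CN\beta^{-1/2}\sqrt{\varrho\rho'(\varrho+\rho')}\le N\varrho+CN\beta^{-7}\delta^4.$$
Using (15), we see that up to $o(N)$ the right side of (14) is at least
$$\frac{2N}T\big(X^2-C\beta^{-7}\delta^4X\big)\ge\frac{NX^2}T.$$

It follows that $X\le CT^2+o(1)$. Together with (15), this forces $T\ge c\beta^{3/2}\delta$. For small $\beta$, that contradicts $T\le\beta^2\delta$. ∎

## 6. COMPARISON WITH THE AT CONDITION

This section is a formal calculation, and no proof depends on it. In the notation of [3], the collapsed phase has $Q\simeq\overline R\simeq1$, $R\simeq r_0$, and $\kappa^{-2}\simeq\sigma^2$. The saddle-point equations give $\widehat m\simeq\kappa^2/\beta$ and $\widehat q\simeq2(1-r_0)\kappa^4/\beta$. The AT line of [3] reduces to
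$$\beta\simeq\kappa^4\,\mathbb E\operatorname{sech}^4(\sqrt{\widehat q}\,Z+\widehat m)\simeq\frac{4\kappa^4\delta}{3\sqrt{2\pi\widehat q}},\qquad\text{that is,}\qquad\sigma^2\simeq\frac{2\delta}{3\sqrt{\pi\beta(1-r_0)}}.$$
For small $\beta$, this value lies between the bounds $\beta^2\delta$ and $\beta^{-6}\delta$ of Theorem 1.

For $\alpha_0=1.5$ we have $r_0\simeq0.859$. The scale $1/\delta$ is then about $6$, $34$, and $1.4\times10^6$ at the rates $\beta=1$, $0.5$, and $0.125$ examined in [3]. These figures are only indicative, because we have not computed $\beta_0$.

## 7. CONCLUSION

For matched noise, a ferromagnetic host, and small embedding rate, the least prior coupling that breaks replica symmetry equals $\exp[1/(4\beta(1-r_0))]$ up to a power of $\beta$. The tolerance to mismatch observed in [3] thus extends to exponentially large couplings, and no further. Beyond that scale, RSB occurs even though a posterior sample has only a fraction $O(\delta/\beta)$ of wrong message bits.

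Our RS statement concerns concentration of the overlaps under the posterior. We have not identified their values with a saddle point of [3]. In the collapsed phase, the ranges $\beta^2\delta<\sigma^2<\beta^{-6}\delta$ and $\sigma^2<\delta^2$ remain open, as does the number of RSB steps.

## Appendix A: The scalar potential and the sign of the field

**Proof of Lemma 4(i).** Let $Z'$ be independent of $Z$, with density $\frac12\operatorname{sech}^2$. Then $T\ln2\cosh(t/T)=\mathbb E|t+TZ'|$. Put $Y=\sqrt{T+D}\,Z+TZ'$ and $p=(1-r_0)/2$. Dropping the subscript $D$, we have
$$\Lambda(u)=(1-p)\,\mathbb E|1+u+Y|+p\,\mathbb E|1-u+Y|.$$
For $u>0$, $\Lambda(u)>\Lambda(-u)$. A minimizer of $\Phi(D,\cdot)$ therefore satisfies $u\ge0$, $\Lambda'=u/a$, and $\Lambda''\le1/a$. In particular,
$$u\ge0,\qquad u\Lambda''(u)\le\Lambda'(u). \tag{A.1}$$

We claim that (A.1) implies $\Lambda''(u)<1$. Otherwise $u\le\Lambda'(u)<1$. The variable $Y$ is symmetric and log-concave, so $\Psi(t)=\mathbb P(|Y|\le t)$ is concave on $[0,\infty)$, and $\Psi'(t)\le\Psi(t)/t$. Put $p_+=(1-p)\Psi(1+u)$ and $p_-=p\Psi(1-u)$. Then $p_++p_-<1$ and $p_+-p_-=\Lambda'\ge u$, so $2p_-<1-u$. Hence
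$$\Lambda''\le\frac{p_+}{1+u}+\frac{p_-}{1-u}=\frac{p_++p_-}{1+u}+\frac{2up_-}{1-u^2}<1,$$
a contradiction. The claim also holds for $T=0<D$.

Next, $\Lambda''\le1-2c_*$ at all minimizers, for some $c_*>0$ independent of $T,a,D$. If not, take a sequence along which $\Lambda''\to1$. Since $\Lambda''\le\min(1/T,1/a)$ and $u\le a$, we may assume that $(T,a,D,u)$ converges, with $a\le1$ in the limit. There are two cases.

- If $T+D$ has a positive limit, then (A.1) and $\Lambda''=1$ hold in the limit, contrary to the claim.
- If $T+D\to0$, comparison of the peaks in (5) shows that $u$ tends to the limit of $ar_0$, which is less than $1$. The density of $Y$ at $1\pm u$ then tends to zero, and so does $\Lambda''$.

Finally, the heat equation gives $\partial_D\Phi=(1-\Lambda'')/2$. The Lipschitz function $D\mapsto\min_u\Phi(D,u)$ thus has derivative at least $c_*$ almost everywhere. ∎

**Proof of Lemma 4(ii).** Fix $u>0$. Let $\omega$ be the positive multiple of $\ell_{-u}-\ell_u$ for which $\omega(1)=1$. This function is odd, and
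$$\omega'(t)\propto\big(\cosh(2u/T)+\cosh(2t/T)\big)^{-1}.$$
Put $Y_0=\sqrt{T+D}\,Z$.

If $T\le1$, concavity on $[0,\infty)$ gives $|\omega(t)|\le1+|t|$. Pairing $t$ with $-t$ gives $\mathbb E\,\omega(1+Y_0)\ge\mathbb P(0<Y_0<2)\ge c$.

If $T\ge1$, then $\omega'(t)\ge\omega'(0)/\cosh(2t/T)$ and $\omega'(1)\le1\le\omega'(0)$. Hence $\omega$ is $C$-Lipschitz, and $\mathbb E\,\omega(1+Y_0)=\int_0^1\mathbb E\,\omega'(t+Y_0)\,dt\ge c$.

In both cases, (4) shows that $\sum_\mu\omega(y_\mu)$ has conditional mean at least $cN$ given $e$. Its centered terms are independent and sub-Gaussian, with total variance proxy at most $CN$. For small $\beta$, a union bound over the $2^K$ messages shows that w.h.p. the sum is at least $cN$ for every $x$.

By a finite net in $u$, it follows that $H(x,-u)\ge H(x,u)+\eta N$ for all $x$ and all $u\in[t,a+1]$. ∎

## Appendix B: Growth of the energy near the ground state

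We prove Lemma 7. We first treat Gaussian codes by an isolation argument of the kind used by Beier and Vöcking [15]. We then transfer the result by the Lindeberg method, as applied to CDMA in [16].

**Gaussian codes.** Equation (10) remains valid. Condition on $b$, and let $\Pi$ be the projection orthogonal to $b$. The $z_i$ are independent Gaussians of variance $\nu^2+o(1)$, and they are independent of $\Pi A$. Moreover,
$$\mathcal E(x)=\frac{z\cdot v}\beta+\frac{(z\cdot v)^2}{2\beta^2|b|^2}+\frac12|\Pi Av|^2.$$
W.h.p. $z$ lies in the ball $|z|\le2\nu\sqrt K$. On this ball, $|z\cdot v|\le\beta|b|^2/2$ for all $v$. Therefore
$$\Gamma_i=\min_{v_i=2}\mathcal E-\min_{v_i=0}\mathcal E$$
increases in $z_i$ with slope at least $1/\beta$ there.

Fix $\gamma\in(0,1]$ and all variables except $z_i$. Within the ball, the set of $z_i$ with $|\Gamma_i|\le\gamma$ is empty or lies in $[t,t+2\beta\gamma]$, where $t$ is its least element. Within the ball, $z_i<t$ forces $x_i^*\ne s_i$. For every $t$,
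$$\mathbb P(t\le z_i\le t+2\beta\gamma)\le C\gamma\big(\delta+\mathbb P(z_i<t)\big). \tag{B.1}$$
Indeed, for $t\le-1$ the density on the interval is at most $C\beta^{-1/2}\delta$. For $-1\le t\le0$, the density varies by a bounded factor on $[t-\beta,t+2\beta]$. For $t\ge0$, we have $\mathbb P(z_i<t)\ge1/2$.

Let $k_i$ be the energy cost of flipping bit $i$ of $x^*$, so that $k_i\ge|\Gamma_i|$. Summing (B.1) over $i$ and using (10) gives
$$\mathbb E\,\#\{i:k_i\le\gamma\}\le C\gamma\rho_2K+o(K).$$
There are $O(1/\beta)$ dyadic scales in $[\delta,1]$. By Markov's inequality, with probability at least $2/3$,
$$\#\{i:k_i\le\gamma\}\le\Theta\gamma K\quad\text{for all }\gamma\in[\delta,1],\qquad\Theta=C\delta/\beta^2.$$

Let $x$ differ from $x^*$ on a set $S$ of size $\rho K$, where $\frac12\beta^{-7}\delta^2\le\rho\le2\rho_2$. Take $\gamma=\rho/(2\Theta)$, which lies in $[\delta,1]$. At least half of the bits in $S$ have $k_i>\gamma$, and all $k_i$ are nonnegative. Since $\mathcal E$ is quadratic,
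$$\mathcal E(x)-\mathcal E(x^*)\ge\sum_{i\in S}k_i-C\|J_{SS}\|\rho K\ge\frac{\rho^2K}{4\Theta}-\frac{C\rho^{3/2}K}\beta\ge\frac{\rho^2K}{8\Theta}. \tag{B.2}$$

**Binary codes.** For a nonempty deterministic set $\mathcal P$ of pairs of messages, put
$$\mathcal M(\mathcal P)=\min_{\mathcal P}\tfrac12\big(|b+Av^1|^2+|b+Av^2|^2\big).$$
For $\rho\ge\beta^{-7}\delta^2$, let $\mathcal P_\rho$ consist of the pairs in the ball $\rho(x)\le\rho_2$ at distance at least $\rho K$. One member of such a pair is at distance at least $\rho K/2$ from $x^*$. For Gaussian codes, (B.2) shows that with probability at least $1/2$,
$$\mathcal M(\mathcal P_\rho)-\mathcal M(\text{all pairs})\ge\rho^2K/(32\Theta). \tag{B.3}$$

Two facts extend this bound to binary codes. First, deleting one row lowers $\mathcal M$ by at most the cost of that row at a minimizer for the other rows. This cost has bounded second moment. By the Efron–Stein inequality, $\mathcal M$ has variance $O(N)$ for both kinds of code.

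Second, the two expectations of $\mathcal M$ differ by $o(N)$. To see this, replace the minimum by $-\lambda^{-1}\ln\sum_{\mathcal P}e^{-\lambda(\cdot)}$, at a cost of at most $2K\ln2/\lambda$. The third derivative in $A_{\mu i}$ is controlled by third moments of the two residuals in row $\mu$. These are bounded by the association argument of Sect. 5.1, applied to the norm of the pair of residuals. Replacing the entries one at a time therefore changes the expectation by $O_\lambda(NK\cdot K^{-3/2})=o(N)$. Now let $\lambda\to\infty$.

Thus (B.3), with $64$ in place of $32$, holds w.h.p. for binary codes. Apply it to the pair $(x,x^*)$, using the finitely many values $\rho=2^j\beta^{-7}\delta^2$, $j\ge0$, for which $\mathcal P_\rho$ is nonempty. This proves Lemma 7. ∎

## Appendix C: The Hessian after summing over the image

We prove Lemma 10 for $T>T_1$. Here $W=-T^{-1}\sum_\mu\ell_u(y_\mu)$, and
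$$\operatorname{diag}\ell_u''(y)=I-B(y)/T,\qquad|\ell_u'''|\le CT^{-2},\qquad|\ell_u''''|\le CT^{-3}.$$
For $i\ne j$, the multilinear Hessian satisfies
$$\begin{aligned}-T(\nabla^2W)_{ij}&=\sum_\mu A_{\mu i}A_{\mu j}\int_0^1\!\!\int_0^1\ell_u''(y_\mu+2tx_iA_{\mu i}+2t'x_jA_{\mu j})\,dt\,dt'\\&=\big(A^\top\operatorname{diag}\ell_u''(y)\,A\big)_{ij}+\frac{x_ih_j+x_jh_i}K+O\Big(\frac N{K^2T^3}\Big),\end{aligned}$$
where $h=A^\top\ell_u'''(y)$ and $|h|\le CT^{-2}\sqrt{N/\beta}$. Removing the diagonal of a matrix at most doubles its norm. Hence, for $|S|\le\rho K$,
$$\|(\nabla^2W)_{SS}\|\le C\Big(\frac{\theta(\rho)}{\sqrt\beta\,T}+\frac{\sqrt\rho}{\beta T^3}+\frac\rho{\beta T^4}\Big)+\frac{\|A_S^\top B(y)A_S-K^{-1}(\operatorname{tr}B(y))I\|}{T^2}. \tag{C.1}$$

If $T\ge\beta^{-2/3}$, take $\rho=1$ and bound the last numerator by $C/\beta$. Then (C.1) is at most $C\beta^{1/6}$, so every pair is good.

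If $T_1<T<\beta^{-2/3}$, take $\rho=2\rho_1$. By Lemma 5, outside a negligible set we have $|S|\le\rho K$, and $\rho(x)\le\rho$ throughout the face. With $B(e)$ in place of $B(y)$, the last numerator in (C.1) is at most $C\beta^{-1/2}\theta(\rho)$. This follows from Lemma 3 and a finite net in $u$.

The entries of $B(y)-B(e)$ are bounded by $\min(1,|\Delta_\mu|/T)$. By (3), the set $R=\{\mu:|\Delta_\mu|>\rho^{1/3}\}$ has size at most $C\rho^{1/3}N$. Therefore
$$\|A_S^\top(B(y)-B(e))A_S\|\le\frac{C\rho^{1/3}}{\beta T}+\|A_{RS}\|^2\le\frac C\beta(1+T^{-1})\rho^{1/4}.$$

Altogether, (C.1) is at most $C\beta^{-1}(1+T^{-4})\rho_1^{1/4}$. For $T\le1$ this is at most $C\beta^{-1}e^{-c_1/(40\beta)}$, and for $T\ge1$ it is at most $C\beta^{-1}e^{-c\beta^{-1/3}}$. Both bounds are below $\epsilon_0/2$ for small $\beta$. ∎

## References

1. M. Kawamura, K. Hayashi, T. Uezu, and M. Okada, Phys. Rev. E **99**, 062132 (2019).
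2. T. Tanaka, IEEE Trans. Inf. Theory **48**, 2888 (2002).
3. T. Uezu, K. Hayashi, and M. Kawamura, arXiv:2609.06405.
4. J. R. L. de Almeida and D. J. Thouless, J. Phys. A **11**, 983 (1978).
5. J. Barbier, F. Krzakala, N. Macris, L. Miolane, and L. Zdeborová, Proc. Natl. Acad. Sci. U.S.A. **116**, 5451 (2019).
6. J. Barbier, W.-K. Chen, D. Panchenko, and M. Sáenz, Inf. Inference **14**, iaaf019 (2025).
7. M. Talagrand, *Mean Field Models for Spin Glasses*, Vol. I (Springer, 2011), Chap. 2.
8. OpenAI, *The free energy of the Ising random perceptron*, preprint (2026), github.com/openai/math.
9. F. L. Toninelli, Europhys. Lett. **60**, 764 (2002).
10. P. Lopatto, arXiv:2604.11921.
11. J.-C. Mourrat and A. Schertzer, arXiv:2602.04383.
12. A. S. Bandeira, A. El Alaoui, and A. Rödder, arXiv:2607.06813.
13. N. Anari, V. Jain, F. Koehler, H. T. Pham, and T.-D. Vuong, arXiv:2307.10466.
14. J. K. Percus, Commun. Math. Phys. **40**, 283 (1975).
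15. R. Beier and B. Vöcking, SIAM J. Comput. **35**, 855 (2006).
16. S. B. Korada and A. Montanari, IEEE Trans. Inf. Theory **57**, 2440 (2011).
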